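# A short proof of the upper bound for the Lyapunov rank of a proper cone

Claude

*Autonomous unpublished manuscript*

**Abstract** The Lyapunov rank $\beta(K)$ of a proper cone $K$ in $\mathbb{R}^n$ is the dimension of the space of Lyapunov-like matrices on $K$. Orlitzky and Gowda proved that $1\le\beta(K)\le(n-1)^2$ when $n\ge3$, and Orlitzky later obtained the sharp upper bound $(n^2-n)/2+1$. We give a short elementary proof of both results. In coordinates that make every nonzero vector of $K$ entrywise positive, the only symmetric Lyapunov-like matrices are the multiples of the identity. The bounds follow by counting dimensions.

**Keywords** Lyapunov rank · Proper cone · Rayleigh quotient

## 1 Introduction

A closed convex cone $K$ in $\mathbb{R}^n$ is *proper* if it has nonempty interior and contains no line. Its dual cone and its complementarity set are

$$K^*:=\{\mathbf{s}\in\mathbb{R}^n:\langle\mathbf{x},\mathbf{s}\rangle\ge0\text{ for all }\mathbf{x}\in K\},$$

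$$C(K):=\{(\mathbf{x},\mathbf{s})\in K\times K^*:\langle\mathbf{x},\mathbf{s}\rangle=0\}.$$

The real $n\times n$ matrices $\mathbf{A}$ for which $\langle\mathbf{A}\mathbf{x},\mathbf{s}\rangle$ vanishes on $C(K)$ are called *Lyapunov-like* on $K$. They form a vector space $\mathrm{LL}(K)$, and $\beta(K):=\dim\mathrm{LL}(K)$ is the *Lyapunov rank* of $K$. This number counts the independent bilinear equations implied by complementary slackness in a conic program. It was introduced by Rudolf et al. [7] as the bilinearity rank, and received its present name from Gowda and Tao [2].

Orlitzky and Gowda [4, Theorem 2] lowered the upper bound $n^2-n$ of [2] to $(n-1)^2$ for $n\ge3$. They handle polyhedral cones by a theorem from [2]. For the remaining cones, they show by induction that finitely many proper subspaces cannot cover the boundary. A second induction then produces $2n-1$ independent linear constraints on $\mathrm{LL}(K)$. Orlitzky [3] subsequently proved the sharp bound $(n^2-n)/2+1$. That bound can also be derived from Lie theory, as we recall in Remark 2.

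The contribution of this note is a simple proof of these known bounds. Rather than construct constraints one at a time, we show that in suitable coordinates $\mathrm{LL}(K)$ meets the space of symmetric matrices in a single line. The main step is to minimize and maximize a quadratic form over the unit vectors of $K$. There is no induction and no separate polyhedral case, and we use neither Lie theory nor any earlier result on Lyapunov rank.

The tools are familiar. Invariance of the rank under a change of coordinates is from [7] and is also used in [4]. The passage from an extremum of the Rayleigh quotient to a complementary pair is standard in the study of cone-constrained eigenvalues [5, 9]. Eigenvectors in $K$ exist for the larger class of cross-positive matrices, by the work of Schneider and Vidyasagar [8]. The observation that two positive eigenvectors cannot be orthogonal is a classical device of Perron–Frobenius theory. We have not seen these tools combined to bound $\beta(K)$. However, we had access only to the abstract of [3], and so make no step-by-step comparison with the proof given there.

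## 2 Preliminaries

Throughout, $n\ge1$ and $\mathbb{R}^n$ has its usual inner product and norm. We write $\mathcal{S}^n$ for the space of real symmetric $n\times n$ matrices, which has dimension $n(n+1)/2$. The identity matrix $\mathbf{I}$ belongs to $\mathrm{LL}(K)$ by the definition of $C(K)$. We call $K$ *acute* if $\langle\mathbf{x},\mathbf{y}\rangle>0$ for all nonzero $\mathbf{x},\mathbf{y}\in K$.

We need the standard fact that the dual of a proper cone has nonempty interior. Indeed, otherwise the convex cone $K^*$ would be orthogonal to some $\mathbf{v}\ne\mathbf{0}$. The identity $K^{**}=K$ for closed convex cones [6, Theorem 14.1] would then place the line spanned by $\mathbf{v}$ in $K$.

## 3 The upper bound for $\beta(K)$

**Theorem 1** *Every proper cone $K$ in $\mathbb{R}^n$ satisfies*

$$1\le\beta(K)\le\frac{n^2-n}{2}+1. \tag{1}$$

*In particular, $1\le\beta(K)\le(n-1)^2$ when $n\ge3$.*

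We use two lemmas. The first chooses the coordinates, and the second produces eigenvectors.

**Lemma 1** *For every proper cone $K$ in $\mathbb{R}^n$, there is an invertible matrix $\mathbf{P}$ such that the proper cone $\mathbf{P}K$ is acute and $\beta(\mathbf{P}K)=\beta(K)$.*

*Proof* Choose a basis $\mathbf{d}_1,\dots,\mathbf{d}_n$ of $\mathbb{R}^n$ in the interior of $K^*$, and let $\mathbf{P}$ have rows $\mathbf{d}_i^T$. If $\mathbf{x}\in K$ is nonzero, then $\mathbf{d}_i-\varepsilon\mathbf{x}\in K^*$ for small $\varepsilon>0$, so $\langle\mathbf{x},\mathbf{d}_i\rangle\ge\varepsilon\|\mathbf{x}\|^2>0$. Thus all entries of $\mathbf{P}\mathbf{x}$ are positive, and $\mathbf{P}K$ is acute.

Since $\langle\mathbf{P}\mathbf{x},\mathbf{P}^{-T}\mathbf{s}\rangle=\langle\mathbf{x},\mathbf{s}\rangle$ for all $\mathbf{x},\mathbf{s}\in\mathbb{R}^n$, the set $C(\mathbf{P}K)$ consists of the pairs $(\mathbf{P}\mathbf{x},\mathbf{P}^{-T}\mathbf{s})$ with $(\mathbf{x},\mathbf{s})\in C(K)$. By the same identity, $\mathbf{A}\mapsto\mathbf{P}\mathbf{A}\mathbf{P}^{-1}$ is an isomorphism from $\mathrm{LL}(K)$ onto $\mathrm{LL}(\mathbf{P}K)$. □

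**Lemma 2** *Let $K$ be a proper cone in $\mathbb{R}^n$ and let $\mathbf{A}\in\mathrm{LL}(K)$ be symmetric. If $\lambda$ is the minimum or the maximum of $\langle\mathbf{A}\mathbf{z},\mathbf{z}\rangle$ over the unit vectors $\mathbf{z}\in K$, and the unit vector $\mathbf{x}\in K$ attains it, then $\mathbf{A}\mathbf{x}=\lambda\mathbf{x}$.*

*Proof* Replacing $\mathbf{A}$ and $\lambda$ by their negatives if necessary, we may assume that $\lambda$ is the minimum. The matrix $\mathbf{B}:=\mathbf{A}-\lambda\mathbf{I}$ is symmetric and Lyapunov-like. Its quadratic form is nonnegative on $K$ and vanishes at $\mathbf{x}$. Hence, for $\mathbf{z}\in K$ and $t>0$,

$$0\le\langle\mathbf{B}(\mathbf{x}+t\mathbf{z}),\mathbf{x}+t\mathbf{z}\rangle=2t\langle\mathbf{B}\mathbf{x},\mathbf{z}\rangle+t^2\langle\mathbf{B}\mathbf{z},\mathbf{z}\rangle.$$

Dividing by $t$ and letting $t\to0$ shows that $\mathbf{B}\mathbf{x}\in K^*$. As $\langle\mathbf{x},\mathbf{B}\mathbf{x}\rangle=0$, the pair $(\mathbf{x},\mathbf{B}\mathbf{x})$ lies in $C(K)$. The Lyapunov-like property of $\mathbf{B}$, applied to this pair, gives $\langle\mathbf{B}\mathbf{x},\mathbf{B}\mathbf{x}\rangle=0$. So $\mathbf{B}\mathbf{x}=\mathbf{0}$. □

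*Proof of Theorem 1* The lower bound holds because $\mathbf{I}\in\mathrm{LL}(K)$. For the upper bound, we may assume by Lemma 1 that $K$ is acute.

Let $\mathbf{A}\in\mathrm{LL}(K)$ be symmetric. On the compact set of unit vectors of $K$, its quadratic form attains a minimum $\lambda$ at some $\mathbf{x}$ and a maximum $\mu$ at some $\mathbf{y}$. By Lemma 2,

$$\lambda\langle\mathbf{x},\mathbf{y}\rangle=\langle\mathbf{A}\mathbf{x},\mathbf{y}\rangle=\langle\mathbf{x},\mathbf{A}\mathbf{y}\rangle=\mu\langle\mathbf{x},\mathbf{y}\rangle.$$

Since $K$ is acute, $\lambda=\mu$. Every unit vector $\mathbf{z}\in K$ is therefore a minimizer, and Lemma 2 gives $\mathbf{A}\mathbf{z}=\lambda\mathbf{z}$. These vectors span $\mathbb{R}^n$, so $\mathbf{A}=\lambda\mathbf{I}$.

Thus $\mathrm{LL}(K)\cap\mathcal{S}^n$ has dimension one, and

$$n^2\ge\dim\left(\mathrm{LL}(K)+\mathcal{S}^n\right)=\beta(K)+\frac{n(n+1)}{2}-1.$$

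This proves (1). Finally,

$$(n-1)^2-\left(\frac{n^2-n}{2}+1\right)=\frac{n(n-3)}{2},$$

which is nonnegative for $n\ge3$. □

*Remark 1* The second-order cone in $\mathbb{R}^n$ has Lyapunov rank $(n^2-n)/2+1$ [2]. Hence, as shown in [3], the upper bound in (1) cannot be improved. In particular, the bound $(n-1)^2$ is attained for $n=3$ and for no larger $n$.

*Remark 2* For comparison, we outline the Lie-theoretic route to (1). The space $\mathrm{LL}(K)$ is the Lie algebra of the automorphism group of $K$ [2]. The stabilizer of an interior point is compact [1, Chapter I], so it preserves an inner product. Since it also fixes a nonzero vector, it embeds in $O(n-1)$; see [10, Lemma 5] for a recent use of this idea with $n=4$. Orbits have dimension at most $n$, and so

$$\beta(K)\le n+\frac{(n-1)(n-2)}{2}=\frac{n^2-n}{2}+1.$$

This route depends on the exponential characterization of cross-positive matrices [8], the dimension formula for Lie group orbits, the compactness of the stabilizer, and the existence of an invariant inner product. The proof of Theorem 1 needs none of these.
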